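# Exact Limits of Learning-Augmented Algorithms for Repeated Online Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the Pareto-optimal consistency–robustness trade-offs of Sun, Lee, Hajiesmaili, Wierman and Tsang for 1-max-search and one-way trading can be improved when the problem recurs over $T$ periods and guarantees refer to total return. We give a Pareto-optimal algorithm for every $T$. At robustness $\alpha+e^{-rT}$, where $\alpha$ is the optimal competitive ratio, we find the limiting frontier in closed form. For predictions that are accurate in only a fraction $q$ of the periods, we prove a sharp threshold. They can beat $\alpha$ by a constant if and only if $q$ exceeds an explicit critical accuracy $p^*$ and $r$ is below the relative entropy $D(q\|p^*)$. Finally, in one-way trading, no online choice of the robustness parameter of a one-period Pareto-optimal algorithm attains the frontier.

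## 1 Introduction

In an online conversion problem, a trader must sell an asset at prices that are revealed one at a time and lie in a known range $[1,\theta]$. The asset is indivisible in 1-max-search and divisible in one-way trading. El-Yaniv et al. [7] found the optimal competitive ratio $\alpha$ of both problems, and al-Binali [1] studied how much of that guarantee must be risked to profit from a forecast.

Learning-augmented algorithms [15, 16] express this risk through two numbers. *Consistency* is the competitive ratio when the prediction is right, and *robustness* is the ratio when it is arbitrary. Given a prediction of the maximum price, Sun et al. [17] found the exact trade-off for both problems. Later work treats $k$-search [13], dependence on the prediction error [2, 3, 4], and optimality for each individual prediction [14]. All of these frontiers concern one trading period.

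The experiments of [17], however, trade week after week and adjust the trust in the predictions online, and the authors leave the theory of this procedure open. Khodak et al. [12] bound the regret of learning such a parameter in scheduling and ski rental. In prediction with experts, one can approach the best expert while losing only a constant [8], or even an exponentially small amount [10], against a baseline. This suggests that repetition should make trust much cheaper, but it does not identify the best possible trade-off. We therefore ask: *How far can the Pareto frontier of online conversion move when trust is earned over many periods?*

**Contributions.** We give an algorithm that is Pareto-optimal for every number of periods $T$ (Theorem 4.1), with a closed-form frontier for 1-max-search (Theorem 4.2). At robustness $\alpha+e^{-rT}$, the optimal consistency converges to an explicit curve that rises from $1$ to $\alpha$ as $r$ grows to a critical exponent $r^*$ (Theorem 4.3). We then allow predictions that are only approximately right, and only in a fraction $q$ of the periods. Unlike the random errors of [9], the bad periods are placed adversarially. Such predictions help exactly when $q>p^*$ and $r<D(q\|p^*)$ (Theorem 4.4).

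The two problems behave in opposite ways as $\theta$ grows.

| | 1-max-search | one-way trading |
|---|---|---|
| critical accuracy $p^*$ (exact predictions) | $\sqrt\theta/(1+\sqrt\theta)\to1$ | $e^{-\alpha}\sim(\ln\theta)/\theta\to0$ |
| critical exponent $r^*$ | $\ln(1+1/\sqrt\theta)\to0$ | $\alpha\sim\ln\theta\to\infty$ |
| asymptotically hardest prediction | just below $\sqrt\theta$ | $\theta$ |

We also bound every procedure that selects the robustness parameter of [17] online. In one-way trading, its critical exponent is at most about $\ln\ln\theta$, while the optimum is about $\ln\theta$ (Theorem 4.5).

There are two technical ingredients. First, the slack in the robustness guarantee acts as capital that can be bet on the prediction. We compute the best odds that each problem offers and apply a damped form of Kelly's strategy [11]. Second, we construct instances on which these odds are fair, so that the capital of every robust algorithm is, up to negligible error, a nonnegative supermartingale.

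## 2 Problem statement and a unified algorithm

**The repeated conversion problem.** Let $\theta>1$ and $\Delta=\theta-1$. At the start of a period, the trader receives one dollar and a prediction $P\in[1,\theta]$. A finite price sequence of unknown length follows, and whatever is unsold at the end is sold at the last price. Write $V$ for the maximum price and $A$ for the return. A *rule* is a deterministic online algorithm for one period.

Without predictions, the optimal ratio is $\alpha=\sqrt\theta$ for 1-max-search and the root of $(\alpha-1)e^\alpha=\Delta$ for one-way trading [7]. For $\gamma\in[\alpha,\theta]$, the best consistency $\eta_1(\gamma)$ of a $\gamma$-robust rule [17] is $\theta/\gamma$ for 1-max-search. For one-way trading it is given by
$$\frac{\theta}{\eta_1(\gamma)}=\frac\theta\gamma+\Delta\Big(1-\frac1\gamma\ln\frac{\Delta}{\gamma-1}\Big).\tag{1}$$

An input now consists of $T$ periods, where $T$ is known. An algorithm chooses each period's rule after seeing all earlier periods. Let $\mathrm{ALG}=\sum_tA_t$ and $\mathrm{OPT}=\sum_tV_t$. The algorithm is *$\gamma$-robust* if $\mathrm{OPT}\le\gamma\,\mathrm{ALG}$ on every input.

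A period is *$\xi$-accurate* if $|V-P|\le\xi$. Let $\kappa_T(\gamma;q,\xi)$ be the infimum, over $\gamma$-robust algorithms, of the worst ratio $\mathrm{OPT}/\mathrm{ALG}$ on inputs with at least $qT$ periods that are $\xi$-accurate. The optimal consistency is $\eta_T(\gamma)=\kappa_T(\gamma;1,0)$.

Algorithms are deterministic, as in [17]. In one-way trading this loses nothing against an oblivious adversary, since a randomized algorithm can be replaced by its expected sales.

**Reserve-based algorithms.** Fix $\gamma\ge\alpha$ and set
$$v=\frac{\theta-\gamma^2}{1+\gamma}\ \ \text{(1-max-search)},\qquad v=1-\gamma+\Delta e^{-\gamma}\ \ \text{(one-way trading)}.$$
In both cases $v\le\alpha-\gamma$, and $v=0$ when $\gamma=\alpha$. The *gain* of a period is
$$X=\gamma A-V+v.$$
A rule *stakes* $s$ if $X\ge-s$ for every prediction and every price sequence.

**Lemma 2.1.** *No rule stakes a negative amount. Moreover, there is a function $A^*(P,s)\le P$, nondecreasing and right-continuous in $s\ge0$, with the following properties.*

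*(a) Some rule stakes $s$ and returns at least $A^*(P,s)$ whenever $V=P$.*

*(b) For every rule that stakes $s$ and every $P$, the infimum of its return over sequences with $V=P$ is at most $A^*(P,s)$.*

*(c) There is $\bar s\le\Delta$ such that $A^*(P,s)=P$ for all $P$ and all $s\ge\bar s$.*

Sections 3.3 and 3.4 give $A^*$, and the proof is in Appendices A.1 and A.2. Define
$$\Gamma(P,s)=s+\gamma A^*(P,s)-P+v.$$
A rule that stakes $0$ also stakes $s$, so (b) gives $\Gamma(P,s)\ge s$.

Given $\sigma_1\ge0$, define the *reserve* of any algorithm by $\sigma_{t+1}=\sigma_t+X_t$. Then
$$\sigma_{T+1}=\sigma_1+Tv+\gamma\,\mathrm{ALG}-\mathrm{OPT}.\tag{2}$$
Call the algorithm *solvent* if $\sigma_{T+1}\ge0$ on every input. Since $1\le\mathrm{ALG}\le\theta T$, equation (2) has three consequences.

- **(R1)** With $\sigma_1=-Tv$, solvency is equivalent to $\gamma$-robustness.
- **(R2)** With $\gamma=\alpha$ and $\sigma_1=\delta$, solvency implies $(\alpha+\delta)$-robustness.
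- **(R3)** With $\gamma=\alpha$ and $\sigma_1=\delta\theta T$, every $(\alpha+\delta)$-robust algorithm is solvent.

**Lemma 2.2.** *An algorithm is solvent if and only if its reserve is never negative, that is, its rule in period $t$ always stakes $\sigma_t$.*

*Proof.* No rule stakes a negative amount, so the adversary can hold every gain below any $\varepsilon>0$. A negative reserve can therefore be kept negative until the end. The other direction is immediate. ∎

> **Algorithm 1** (all-in), with inputs $\gamma$ and $\sigma_1$. In period $t$:
> 1. Run the rule of Lemma 2.1(a) with $s=\sigma_t$.
> 2. Set $\sigma_{t+1}=\sigma_t+\gamma A_t-V_t+v$.

## 3 Robustness and consistency

### 3.1 Warmup

Running a one-period algorithm $T$ times gives $\eta_T\le\eta_1$. A large initial reserve does much better.

**Proposition 3.1.** *If $\gamma\ge\alpha+\Delta/T$, then $\eta_T(\gamma)=1$.*

*Proof.* Run Algorithm 1 with $\sigma_1=-Tv\ge\Delta\ge\bar s$. While the predictions are exact, the reserve does not decrease and $A_t=V_t$. ∎

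Below this robustness, the reserve may first have to be earned. The trade-off is then governed by how fast a tiny reserve can grow.

### 3.2 A sufficient condition

**Definition 3.2.** Fix $\xi$ and take $\gamma=\alpha$. *Bets are available at* $p\in(0,1)$ if there is $s_0>0$ such that, for every $s\in[0,s_0]$, some rule stakes $s$ and gains at least $s(1-p)/p$ in every $\xi$-accurate period.

Write $D(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$, with $D(1\|p)=\ln\frac1p$.

**Theorem 3.3.** *Suppose bets are available at $p$, and let $p<q<1$. There is $B>0$ such that, for all $T$ and $\delta>0$, some $(\alpha+\delta)$-robust algorithm satisfies*
$$\alpha\,\mathrm{ALG}-\mathrm{OPT}\ \ge\ B\ln\Big(1+\frac\delta B\,e^{TD(q\|p)}\Big)-\delta$$
*whenever at least $qT$ periods are $\xi$-accurate.*

Kelly's strategy stakes a fixed share of its capital, which would soon exceed $s_0$. We track a concave function of that capital instead.

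*Proof.* Let $B=s_0/\ln\frac{1-p}{1-q}$ and $H(Z)=B\ln(1+Z)$. Start from $Z_1=\delta/B$. Multiply $Z_t$ by $\frac qp$ after a $\xi$-accurate period and by $\frac{1-q}{1-p}$ otherwise. In period $t$, bet with stake
$$s_t=H(Z_t)-H\big(Z_t\tfrac{1-q}{1-p}\big)\le s_0.$$
Concavity gives $pH(Z_t\frac qp)+(1-p)H(Z_t\frac{1-q}{1-p})\le H(Z_t)$, which rearranges to
$$H\big(Z_t\tfrac qp\big)-H(Z_t)\le s_t(1-p)/p.$$
Hence $X_t\ge H(Z_{t+1})-H(Z_t)$ in both cases. With $\sigma_1=\delta\ge H(Z_1)$, we get $\sigma_t\ge H(Z_t)\ge0$ for all $t$, and (R2) gives robustness. If at least $qT$ periods are $\xi$-accurate, then $Z_{T+1}\ge Z_1e^{TD(q\|p)}$, and (2) gives the bound. ∎

From now on, assume $0\le2\xi<\theta-\alpha$. The *critical accuracy* is
$$p^*=\frac{\alpha}{1+\alpha}\ \ \text{(1-max-search)},\qquad p^*=\max\Big\{\frac{\alpha-1}{\Delta-2\xi},\ \frac{2\xi}{\alpha-1+2\xi}\Big\}\ \ \text{(one-way trading)}.\tag{3}$$

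### 3.3 1-max-search

Let $\Phi=(\theta+\gamma)/(1+\gamma)$, so that $v=\Phi-\gamma=\theta-\gamma\Phi$. A rule with reservation price $\pi$ sells at the first price of at least $\pi$. If no price qualifies, it gains at least $\Phi-\pi$. Otherwise it gains at least $\gamma(\pi-\Phi)$. It therefore stakes $s$ whenever $\pi\in[\Phi-s/\gamma,\ \Phi+s]$. Choosing the point of this interval nearest to $P$ guarantees
$$A^*(P,s)=\begin{cases}1,&P<\Phi-s/\gamma,\\ \min\{P,\Phi+s\},&\text{otherwise},\end{cases}\qquad \bar s=\theta-\Phi=\gamma(\Phi-1).\tag{4}$$

**Proposition 3.4.** *In 1-max-search, bets are available at every $p\in[p^*,1)$.*

*Proof.* Here $\gamma=\Phi=\alpha$, and it suffices to gain $s/\alpha$ in a $\xi$-accurate period. Let $s\le(\theta-\alpha-2\xi)/3$.

If $P-\xi\ge\alpha+s$, use $\pi=\alpha+s$. A $\xi$-accurate period reaches this price and gains at least $\alpha s$.

Otherwise use $\pi=\alpha-s/\alpha$. If no price qualifies, the gain is at least $s/\alpha$. If one does and the period is $\xi$-accurate, then $V<\alpha+s+2\xi$. The gain is then at least $\theta-s-V\ge s$. ∎

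### 3.4 One-way trading

We normalize by writing the maximum price as $1+\Delta z$ and the return as $1+\Delta a$. With $c=e^{-\gamma}$, the gain is
$$X=\Delta(\gamma a-z+c).\tag{5}$$
Let $\nu$ be the measure $dz/z^2$ on $(0,1)$ plus a unit atom at $1$, and put $R(f)=\int f\,d\nu$. For $0<u\le1$,
$$\nu([u,1])=1/u,\qquad R\big((z-u)^+\big)=\ln(1/u).\tag{6}$$

Given a grid $0=z_0<\dots<z_k=1$, the *ramp to $z_i$* is the normalized price sequence $z_0,\dots,z_i,0$. Let $\lfloor z\rfloor$ be the largest grid point not exceeding $z$. Under a fixed prediction, a rule sells the same amount $x_j$ at $z_j$ on all ramps that reach it. Its normalized return on the ramp to $\lfloor z\rfloor$ is therefore
$$g(z)=\sum_{z_j\le z}z_jx_j,\qquad\text{and}\qquad R(g)\le\sum_jx_j\le1.\tag{7}$$

The next lemma is a linear form of the feasibility conditions in [17, 2]. The same integral characterizes the calibrators of Dawid et al. [6].

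**Lemma 3.5.** *Let $f:[0,1]\to[0,\infty)$ be nondecreasing and right-continuous. If $R(f)\le1$, some rule guarantees $a\ge f(z)$. Conversely, if $g(z)\ge f(\lfloor z\rfloor)$ for all $z$ on grids of arbitrarily small mesh, then $R(f)\le1$.*

The proof is in Appendix A.2. For $P=1+\Delta y$ and $u=c+s/\Delta$, let
$$f_{u,y,a}(z)=\max\big\{(z-u)^+/\gamma,\ a\,\mathbf 1[z\ge y]\big\},$$
and define
$$A^*(P,s)=1+\Delta\max\{a\ge0:R(f_{u,y,a})\le1\},\qquad\bar s=\Delta(1-c).\tag{8}$$
The resulting rule sells as little as its stake allows until the price reaches $P$. There it sells everything that it does not need as insurance against higher prices.

**Proposition 3.6.** *In one-way trading, bets are available at every $p\in(p^*,1)$.*

*Proof.* Here $c=(\alpha-1)/\Delta$. With $\omega=2\xi/\Delta<1-c$, equation (3) reads
$$p^*=\max\{c/(1-\omega),\ \omega/(c+\omega)\}.\tag{9}$$
Let $[y_1,y_2]$ be the set of normalized maxima that make the period $\xi$-accurate. Its length is at most $\omega$. For a stake $\Delta s$, put $u=c+s$ and $d=s/p$, and define
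$$\alpha f(z)=\max\big\{(z-u)^+,\ (\min\{z,y_2\}-u+d)^+\,\mathbf 1[z\ge y_1]\big\}.$$
By (5), a rule guaranteeing $f$ stakes $\Delta s$. On $[y_1,y_2]$ it gains at least $\Delta(d-s)=\Delta s(1-p)/p$. It remains to show that $R(f)\le1$.

The difference $\alpha f(z)-(z-u)^+$ lies in $[0,d]$. It vanishes outside an interval $J\subseteq[c-d,1]$ of length at most $\omega+d$. Distinguishing whether $1\in J$, we get for small $s$
$$\nu(J)\le\max\Big\{\frac1{1-\omega-d},\ \frac1{c-d}-\frac1{c+\omega}\Big\}=\frac{p^*}c+O(s).$$
By (6),
$$\alpha R(f)\le\ln\frac1{c+s}+d\,\nu(J)\le\alpha-\frac sc\Big(1-\frac{p^*}p\Big)+O(s^2).$$
This is at most $\alpha$ for all small $s$, uniformly in $P$. ∎

## 4 Pareto-optimal consistency–robustness trade-off

We now show that none of these guarantees can be improved. The first result holds separately for every sequence of predictions.

**Theorem 4.1.** *Let $\gamma\ge\alpha$. Given $P_1,\dots,P_T$, put $\sigma_1^*=-Tv$ and $\sigma^*_{t+1}=\Gamma(P_t,\sigma_t^*)$. On inputs with $V_t=P_t$ for all $t$, Algorithm 1 with $\sigma_1=-Tv$ returns at least $\sum_tA^*(P_t,\sigma_t^*)$, and no $\gamma$-robust algorithm guarantees more. Hence Algorithm 1 is Pareto-optimal for both problems, and*
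$$\eta_T(\gamma)=\sup_{P_1,\dots,P_T}\frac{\sum_tP_t}{\sum_tA^*(P_t,\sigma^*_t)}.$$

**Theorem 4.2.** *For 1-max-search and $\gamma\ge\sqrt\theta$, let $m=1+1/\gamma$, $M=1+\gamma$ and $\sigma_1=T(\gamma^2-\theta)/(1+\gamma)$. Then*
$$\eta_T(\gamma)=\max_{\substack{i,j\in\mathbb Z_{\ge0}\\ i+j\le T}}\ \frac{T+i(\Phi-1)+j\Delta-\sigma_1(m^i-1)}{T+j(\Phi-1)+\sigma_1m^i(M^j-1)/\gamma}.\tag{10}$$

For $T=1$ and $\gamma\le\theta$, formula (10) gives the bound $\theta/\gamma$ of [17]. In general, $j$ counts periods with prediction $\theta$, which is the hard case in [17]. The index $i$ counts periods whose prediction is just too low to be accepted safely. These feed the reserve more slowly, and they determine the limit.

**Theorem 4.3.** *Let $r^*=\ln(1+1/\sqrt\theta)$ for 1-max-search and $r^*=\alpha$ for one-way trading. For $r>0$, put $\rho=\min\{1,r/r^*\}$. Then*
$$\lim_{T\to\infty}\eta_T(\alpha+e^{-rT})=\begin{cases}1+(\sqrt\theta-1)\rho&\text{for 1-max-search},\\[4pt] C(\rho):=\dfrac{1+(\theta-1)\rho}{1+(\theta/\alpha-1)\rho}&\text{for one-way trading}.\end{cases}$$

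**Theorem 4.4.** *In either problem, let $r>0$, $q\in(0,1]$ and $0\le2\xi<\theta-\alpha$, and let $p^*$ be as in (3).*

*(i) If $q>p^*$ and $r<D(q\|p^*)$, then $\limsup_T\kappa_T(\alpha+e^{-rT};q,\xi)<\alpha$.*

*(ii) Otherwise $\lim_T\kappa_T(\alpha+e^{-rT};q,\xi)=\alpha$. If $q\le p^*$, the limit is $\alpha$ even without a robustness requirement.*

Call a one-way trading algorithm *tuned* if in each period it selects some $\gamma_t\in[\alpha,\theta]$ and runs a rule that is $\gamma_t$-robust and $\eta_1(\gamma_t)$-consistent. The selection may depend on the history, the current prediction and random bits. This covers every online choice of the parameter $\lambda$ in [17].

**Theorem 4.5.** *Let $\Lambda=\alpha^2e^\alpha/\theta$ and $r>0$. Every $(\alpha+e^{-rT})$-robust tuned algorithm has consistency at least $C(\min\{1,r/\ln\Lambda\})-o(1)$. Moreover, $1<\Lambda<\min\{e^\alpha,\alpha^2/(\alpha-1)\}$.*

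Since $C$ is strictly increasing, tuning is suboptimal for every $r\in(0,\alpha)$. For $r\ge\ln\Lambda$, it gains nothing in the limit even from perfect predictions. The reason is that a tuned rule protects a *ratio* in each period, while the reserve requires only that a *difference* be protected.

Theorems 4.1, 4.2, 4.3 and 4.5 are proved in Appendices A.3–A.6. We prove Theorem 4.4 here, starting from the fact that no rule gets better odds than $p^*$.

**Lemma 4.6.** *Take $\gamma=\alpha$. For every rule and every $\varepsilon>0$, there are a $\xi$-accurate period with gain $X^{(1)}$ and a period with gain $X^{(0)}$ such that*
$$p^*X^{(1)}+(1-p^*)X^{(0)}\le\varepsilon.$$
*In one-way trading with $\xi=0$, the first period can be taken to have $P=V=\theta$.*

*Proof.* **1-max-search.** Let $S_1$ be the set of predictions $P$ for which the rule returns $1$ on the prices $(P,1)$. Let $S_0$ be the set for which it returns $P$ on the prices $(P,\theta)$. The rule either rejects or accepts the first price, so $S_0\cup S_1=[1,\theta]$. Also $1\in S_1$ and $\theta\in S_0$. Hence there are $P_1\in S_1$ and $P_0\in S_0$ with $|P_0-P_1|\le\varepsilon$.

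The corresponding gains are $X^{(1)}=\alpha-P_1$ and $X^{(0)}=\alpha(P_0-\alpha)$. Their weighted average is $p^*(P_0-P_1)\le\varepsilon$.

**One-way trading.** Let $\mu$ be the probability measure $c\nu$ restricted to $[c,1]$. Its mean is $c(1+\alpha)$. By (9), one of $[1-\omega,1]$ and $[c,c+\omega]$ has $\mu$-measure $p^*$. Call it $J$, and let the prediction be its midpoint. Take a grid of mesh at most $\varepsilon/\Delta$ that contains the endpoints of $J$.

Draw $z\sim\mu$ and present the ramp to $\lfloor z\rfloor$. By (7), $\mathbb E\,g(z)\le c$, so (5) gives
$$\mathbb E X\le\Delta\big(\alpha c-c(1+\alpha)+c\big)+\varepsilon=\varepsilon.$$
The period is $\xi$-accurate when $z\in J$. Let $X^{(1)}$ be the least gain over $z\in J$, and let $X^{(0)}$ be the least gain over all $z$. When $\xi=0$, we have $J=\{1\}$. ∎

**Proof of Theorem 4.4.** (i) Choose $p^*<p<q'<q$ with $D(q'\|p)>r$. Bets are available at $p$ by Propositions 3.4 and 3.6. Theorem 3.3 with $\delta=e^{-rT}$ gives
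$$\alpha\,\mathrm{ALG}-\mathrm{OPT}\ge B\big(D(q'\|p)-r\big)T-O(1).$$
Since $\mathrm{ALG}\le\theta T$, the ratio is bounded away from $\alpha$.

(ii) Ignoring the predictions gives $\kappa_T\le\alpha$. For the lower bound, fix an algorithm and $\beta\in(0,1)$. Put $n=\lfloor(1-\beta)T\rfloor$ and $\varepsilon=e^{-rT}$.

Generate $n$ periods at random as follows. Apply Lemma 4.6 to the algorithm's current rule. With probability $p^*$, present the first of the two periods and call this a *success*. Otherwise present the second. The number $K$ of successes is binomial with parameters $n$ and $p^*$, and $S=\sum_{t\le n}X_t$ has $\mathbb ES\le n\varepsilon$. We claim that some outcome satisfies
$$K\ge qT-(T-n)\qquad\text{and}\qquad S\le o(T).\tag{11}$$

**Case I: $q>p^*$ and $r\ge D(q\|p^*)$.** By (R3) and Lemma 2.2, $S+\varepsilon\theta T\ge0$ always. Let $k=\lceil qn\rceil$, which is at least $qT-(T-n)$. The standard bound on the probability of a type [5, Chapter 11] is
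$$\Pr[K=k]\ge\frac{e^{-nD(k/n\|p^*)}}{n+1}\ge e^{-(1-\beta)rT-o(T)}.$$
So some outcome with $K=k$ has
$$S+\varepsilon\theta T\le\frac{\varepsilon(\theta+1)T}{\Pr[K=k]}=o(1).$$

**Case II: $q\le p^*$.** Here $qT-(T-n)\le p^*n-(1-p^*)\beta T$, so the first event in (11) has probability $1-o(1)$. Since $S\ge-\theta T$ always, the expectation of $S$ conditioned on this event is at most $o(T)$. This case does not use robustness.

Extend an outcome satisfying (11) by $T-n$ periods in which the prediction and all prices equal $1$. At least $qT$ periods are then $\xi$-accurate, and
$$\alpha\,\mathrm{ALG}-\mathrm{OPT}\le(\alpha-1)\beta T+o(T).$$
As $\mathrm{ALG}\ge T$, the ratio is at least $\alpha-(\alpha-1)\beta-o(1)$, uniformly over algorithms. Let $\beta\to0$. ∎

## 5 Numerical results

We evaluate the formulas at $\theta=5$ to show that the effect appears at modest horizons. For 1-max-search, take $\gamma=2.25$, which is about $0.6\%$ above $\alpha=\sqrt5$. Formula (10) gives the following optimal consistencies.

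| $T$ | 1 | 4 | 13 | 52 | 144 |
|---|---|---|---|---|---|
| $\eta_T(2.25)$ | 2.222 | 2.166 | 1.430 | 1.039 | 1 |

At the same $\theta$, exact predictions help in the long run only if they occur in more than $69.1\%$ of the periods for 1-max-search, against $17.9\%$ for one-way trading. The critical exponents are $0.370$ and $1.718$. Tuned algorithms for one-way trading reach at most $\ln\Lambda\approx1.19$.

## 6 Concluding remarks

Over many periods, the cost in robustness of using a predictor is exponentially small. The critical exponent is the relative entropy between the predictor's accuracy and the accuracy that an adversary can supply without helping the trader.

Our guarantees concern total return. A trader who needs $\gamma$-robustness in each separate period remains bound by the frontier of [17]. Two questions are left open. For one-way trading, we give the finite-$T$ frontier through a scalar recursion and not in closed form. For $q<1$ or $\xi>0$, we determine when the limiting ratio is below $\alpha$, but not its value.

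## A Technical proofs

### A.1 Proof of Lemma 2.1 for 1-max-search

Offer the price $\Phi$, followed by $\theta$ if it is accepted and by $1$ if it is not. The gain is $0$ either way, so no rule stakes a negative amount.

Section 3.3 proves (a). Part (c), monotonicity and right-continuity can be read from (4). For (b), consider a rule that stakes $s$.

- If $P<\Phi-s/\gamma$, accepting the first price of $(P,\theta)$ would gain $\gamma(P-\Phi)<-s$. So the rule rejects it, and it returns $1$ on $(P,1)$.
- If $P>\Phi+s$, take $\pi\in(\Phi+s,P]$. Rejecting the first price of $(\pi,1)$ would gain $\Phi-\pi<-s$. So the rule returns $\pi$ on $(\pi,P)$. Let $\pi\downarrow\Phi+s$.
- Otherwise $A^*(P,s)=P$, and no rule returns more. ∎

### A.2 Proofs of Lemma 3.5 and of Lemma 2.1 for one-way trading

*Lemma 3.5.* If $R(f)\le1$, then $f(0)=0$, and Fubini's theorem with (6) gives $\int_{(0,1]}df(y)/y=R(f)\le1$. When the running maximum is $z$, keep the total amount sold equal to $\int_{(0,z]}df(y)/y$. The portion $df(y)/y$ is sold at a normalized price of at least $y$, so $a\ge f(z)$.

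Conversely, $f(\lfloor z\rfloor)\to f(z)$ for $\nu$-almost every $z$ as the mesh tends to $0$, including at $z=1$. Fatou's lemma and (7) give $R(f)\le1$. ∎

*Lemma 2.1.* By (5), a rule stakes $s$ exactly when it guarantees $a\ge(z-u)^+/\gamma$ for $u=c+s/\Delta$. By (6) and Lemma 3.5, this is impossible for $u<c$.

For $u\ge c$, the value $a=0$ is feasible in (8). Every feasible $a$ is at most $y$ by (6), and the maximum is attained by monotone convergence. The maximum is nondecreasing in $u$. It is right-continuous because $f_{u',y,a}\uparrow f_{u,y,a}$ as $u'\downarrow u$.

Part (a) follows from Lemma 3.5. For (b), suppose that a rule stakes $s$ and has normalized return at least $a$ whenever $V=P$. On any grid containing $y$, the function $g$ is nondecreasing and $g(y)\ge a$. Hence $g(z)\ge f_{u,y,a}(\lfloor z\rfloor)$, and Lemma 3.5 gives $R(f_{u,y,a})\le1$. For (c), $s\ge\bar s$ means $u\ge1$, and then $a=y$ is feasible. ∎

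### A.3 Proof of Theorem 4.1

Algorithm 1 is $\gamma$-robust by (R1) and Lemma 2.2. When $V_t=P_t$, its reserve satisfies $\sigma_{t+1}\ge\Gamma(P_t,\sigma_t)$. Since $\Gamma$ is nondecreasing in its second argument, $\sigma_{T+1}\ge\sigma^*_{T+1}$.

Now take any $\gamma$-robust algorithm and $\varepsilon>0$. By Lemmas 2.2 and 2.1(b), each period has a price sequence with $V_t=P_t$ and $\sigma_{t+1}\le\Gamma(P_t,\sigma_t)+\varepsilon$. On the resulting input, $\sigma_t\le\sigma_t^\varepsilon$, where $\sigma_1^\varepsilon=-Tv$ and $\sigma^\varepsilon_{t+1}=\Gamma(P_t,\sigma^\varepsilon_t)+\varepsilon$. Right-continuity and induction on $t$ give $\sigma_t^\varepsilon\downarrow\sigma_t^*$ as $\varepsilon\downarrow0$.

Both claims follow, because (2) gives
$$\sigma_{T+1}-\sigma^*_{T+1}=\gamma\Big(\mathrm{ALG}-\sum_tA^*(P_t,\sigma^*_t)\Big).\qquad∎$$

### A.4 Proof of Theorem 4.2

Fix $\eta\in[1,\gamma]$, and call $P-\eta A^*(P,s)$ the *payoff* of prediction $P$ at reserve $s$. By Theorem 4.1, $\eta\ge\eta_T(\gamma)$ if and only if every sequence of $T$ predictions has total payoff at most $0$. We compare such sequences with words made of three formal moves, each allowed at every $s\ge0$.

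| move | payoff | next reserve |
|---|---|---|
| low | $\Phi-s/\gamma-\eta$ | $ms$ |
| high | $\theta-\eta(\Phi+s)$ | $Ms$ |
| idle | $1-\eta$ | $s$ |

**Moves dominate predictions.** By (4) there are three cases.

- If $P<\Phi-s/\gamma$, the payoff is at most that of a low move, and $\Gamma(P,s)=s+\Phi-P\ge ms$.
- If $P>\Phi+s$, the payoff is at most that of a high move, and $\Gamma(P,s)=Ms+\theta-P\ge Ms$.
- Otherwise the payoff is $(1-\eta)P\le1-\eta$, and $\Gamma(P,s)\ge s$.

The payoff of every word is nonincreasing in its initial reserve. By induction on the length, no sequence of predictions has a larger payoff than the best word.

**The best word.** Idle moves can be postponed without changing the payoff. Replacing "high, low" by "low, high" at reserve $s$ preserves the resulting reserve and adds $s(1-\eta/\gamma)\ge0$. So some best word consists of $i$ low moves, then $j$ high moves, then idle moves. Summing geometric series shows that its payoff is $N_{ij}-\eta Q_{ij}$, where $N_{ij}$ and $Q_{ij}$ are the numerator and denominator in (10).

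**The best word is realizable.** Among best words of this form, take one with $i+j$ minimal. At a reserve of at least $\bar s$, low and high moves pay at most $1-\eta$. If the last non-idle move were made there, it could be replaced by an idle move. Reserves are nondecreasing along a word, so all non-idle moves occur at reserves $s<\bar s$. At such reserves, $\Phi-s/\gamma>1$ and $\Phi+s<\theta$.

Use the prediction $\Phi-s/\gamma-\varepsilon$ for a low move, $\theta$ for a high move, and $1$ for the final idle moves. As $\varepsilon\to0$, the total payoff tends to that of the word.

Thus, for $\eta\in[1,\gamma]$, we have $\eta\ge\eta_T(\gamma)$ if and only if $\eta\ge\max N_{ij}/Q_{ij}$. Since $\eta_T(\gamma)\in[1,\gamma]$ and $N_{00}=Q_{00}$, the two quantities are equal. ∎

### A.5 Proof of Theorem 4.3

**1-max-search.** With $\gamma=\alpha+e^{-rT}$, we have $\sigma_1=\Theta(Te^{-rT})$, $\Phi\to\alpha$ and $\ln m\to r^*$.

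For $0<\rho'<\rho$, take $i=\lfloor\rho'T\rfloor$ and $j=0$ in (10). Then $\sigma_1m^i\to0$, and the ratio tends to $1+(\alpha-1)\rho'$. This proves the lower bound.

For the upper bound, apply Appendix A.4 with $\eta=\eta_T(\gamma)$. It yields a maximizer of (10) with either $i=j=0$ or $\sigma_1m^iM^j\le M\bar s$. Hence $i\ln m+j\ln M\le rT+O(1)$. Also $\ln M\ge\gamma\ln m$, because
$$\ln M-\ln m=\ln\gamma\ge(\gamma-1)/\gamma\ge(\gamma-1)\ln m.$$
So $i+\gamma j\le(r/r^*+o(1))T$. Since $N_{ij}-Q_{ij}\le(\Phi-1)(i+\gamma j)$ and $Q_{ij}\ge T$, we get $\eta_T\le1+(\alpha-1)r/r^*+o(1)$. Together with $\eta_T\le\gamma$, this proves the upper bound.

**One-way trading, upper bound.** Run Algorithm 1 with $\gamma=\alpha$ and $\sigma_1=e^{-rT}$. It has the required robustness by (R2). Fix $p\in(e^{-\alpha},1)$. Proposition 3.6 with $\xi=0$ and Lemma 2.1(b) give
$$\Gamma(P,s)\ge s+\frac{1-p}p\min\{s,s_0\}.$$
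With exact predictions, the reserve therefore reaches $\bar s$ within $n=rT/\ln(1/p)+O(1)$ periods. In these periods $A_t\ge V_t/\alpha$, and afterwards $A_t=V_t$.

If $n\ge T$, the ratio is at most $\alpha=C(1)$. Otherwise the first $n$ periods contribute at most $n\theta$ to $\mathrm{OPT}$, and the rest contribute at least $T-n$. So the ratio is at most
$$\frac{n\theta+T-n}{n\theta/\alpha+T-n}=C(n/T).$$
Let $T\to\infty$ and then $p\downarrow e^{-\alpha}$.

**One-way trading, lower bound.** Use the reserve of (R3), and let $\varepsilon=e^{-rT}$. In Lemma 4.6 with $\xi=0$, we have $X^{(0)}\ge-\sigma_t$ by Lemma 2.2. So there is always a period with $P=V=\theta$ and
$$\sigma_{t+1}\le G(\sigma_t+\varepsilon),\tag{12}$$
where $G=1/p^*=e^\alpha$.

Fix $0<\rho'<\min\{1,r/\ln G\}$ and present $n=\lfloor\rho'T\rfloor$ such periods. Then $\sigma_{n+1}\le G^n(\sigma_1+n\varepsilon)=o(1)$, so these periods return at most $n\theta/\alpha+o(1)$ in total. Finish with $T-n$ periods in which the prediction and all prices equal $1$. The ratio is at least $C(\rho')-o(1)$, and $\rho'$ can be taken arbitrarily close to $\min\{1,r/\ln G\}$. ∎

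### A.6 Proof of Theorem 4.5

The identity $\theta=1+(\alpha-1)e^\alpha$ gives $(\alpha-1)e^\alpha<\theta<\alpha e^\alpha$. With $e^\alpha>1+\alpha$, it also gives $\theta>\alpha^2$. These inequalities imply the bounds on $\Lambda$. By the last paragraph of Appendix A.5, it now suffices to prove (12) with $G=\Lambda$ for tuned algorithms.

Fix a history and give the prediction $\theta$. Write $\tau=1/\gamma_t$, which may be random, and let
$$h(\tau)=\Delta\Big(1-\tau\ln\frac{\Delta\tau}{1-\tau}\Big).$$
The functions $\tau\ln\tau$ and $-\tau\ln(1-\tau)$ are convex, so $h$ is concave. It satisfies $h(1/\theta)=\Delta$, $h(1/\alpha)=0$ and $h'(1/\alpha)=-\alpha^2e^\alpha$. On $[1/\theta,1/\alpha]$ we therefore have
$$0\le\alpha h(\tau)\le\Lambda\theta(1-\alpha\tau).\tag{13}$$

By robustness and (1), the selected rule guarantees the normalized return
$$f_\tau(z)=\tau\Big(z-\frac{\gamma_t-1}\Delta\Big)^++\frac{h(\tau)}\Delta\,\mathbf 1[z=1],$$
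and $R(f_\tau)=1$ by (6). The rule averaged over the random bits guarantees $f=\mathbb Ef_\tau$, which also has $R(f)=1$.

For the averaged rule, put $w(z)=g(z)-f(\lfloor z\rfloor)\ge0$. By (7) and Fatou's lemma, $R(w)\to0$ as the mesh tends to $0$. We use this twice.

First, for every $\beta\in(0,1)$, the infimum of $w$ over $[1-\beta,1)$ tends to $0$. For $z<1$ we have $1+\Delta f(z)\le\theta\,\mathbb E\tau$. So there are ramps whose maximum tends to $\theta$ from below and whose return is at most $\theta\,\mathbb E\tau+o(1)$. The rule stakes $\sigma_t$ by Lemma 2.2, and hence
$$\theta(1-\alpha\,\mathbb E\tau)\le\sigma_t.\tag{14}$$

Second, $w(1)\to0$, because $\nu$ has an atom at $1$. The ramp that reaches the price $\theta$ therefore returns at most $\theta\,\mathbb E\tau+\mathbb Eh(\tau)+o(1)$. By (13) and (14), its gain is at most
$$(\Lambda-1)\,\theta(1-\alpha\,\mathbb E\tau)+o(1)\le(\Lambda-1)\sigma_t+o(1).$$
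A sufficiently fine grid gives (12) with $G=\Lambda$. ∎
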